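# Feature Assertions without Homogeneity: Undecidability over Convex Polygons and a Dichotomy for Finitely Bounded Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature assertions give explicit concrete values to named individuals. Over an $\omega$-admissible concrete domain, they are known to leave description logic reasoning in ExpTime if constraints with constants can be solved in ExpTime and the domain is homogeneous. We show that homogeneity cannot be dropped. The rational convex polygons, including segments and points and compared only by inclusion, form an $\omega$-admissible domain whose constraint problem with constants is in PSpace. Consistency over this domain is ExpTime-complete without feature assertions, but $\Sigma^1_1$-complete with one fixed ABox, already for $\mathcal{ALC}$.

We then determine when the satisfiable constraint systems alone guarantee decidability. Call two $\omega$-admissible domains *twins* if they have the same finite substructures, and suppose that these substructures form a finitely bounded class. If its Fraïssé limit is monadically stable, then $\mathcal{ALCOSCC}$ with feature assertions is decidable over every twin whose constraint problem with constants is decidable. Otherwise, for some twin this constraint problem is in NP, but consistency is undecidable for a fixed $\mathcal{ALC}$ TBox. The rational order, Allen's interval algebra and RCC8 all have such twins.

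## 1 Introduction

Concrete domains allow a description logic (DL) to attach values such as numbers or regions to individuals and to compare them [3]. For example, the concept inclusion $\mathsf{Farm}\sqsubseteq\forall\,\mathsf{field}\ \mathsf{extent},\mathsf{extent}.{\subset}$ says that each field of a farm lies within that farm. Data, however, usually consists of the values themselves. It is recorded by *feature assertions* such as $\mathsf{extent}(\mathtt{Oakhill},c)$, where $c$ is a polygon given by its coordinates.

In the presence of concept inclusions, simple arithmetic in the concrete domain already causes undecidability [19, 4]. Lutz and Miličić [20] identified $\omega$-admissibility as a sufficient condition for decidability, and Baader and Rydval [4] showed that finitely bounded homogeneous structures supply many examples. Borgwardt, De Bortoli and Koopmann [8] obtained an ExpTime upper bound for $\mathcal{ALC}(\mathfrak D)$. Baader, Borgwardt, De Bortoli and Koopmann [2] extended it to $\mathcal{ALCOSCC}(\mathfrak D)$, which has nominals and Presburger constraints on role successors.

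Both [8] and [2] also treat feature assertions. By [2, Theorem 3], these do not increase the complexity if constraints with constants can be solved in exponential time and $\mathfrak D$ is *homogeneous*. Constants can also be handled over the ordered integers [16], and as unary predicates in the automata-based framework of Demri and Gu [13], provided that the expanded domain meets its conditions. Some solver for constraints with constants is clearly necessary. Homogeneity, on the other hand, is only used to replace the constants by the relations that hold between them, and one might hope that the solver makes it dispensable.

We show that it does not. Our first result concerns the rational convex polygons, possibly degenerate, under inclusion. This domain satisfies every hypothesis of [2, Theorem 3] except homogeneity. Nevertheless, one fixed ABox raises consistency from ExpTime-complete to $\Sigma^1_1$-complete (Theorem 1). In contrast to the results of [19, 4], the undecidability is caused entirely by the constants. For finite constraint networks, Li, Liu and Wang [18] showed that polygon constants can turn a tractable problem into an NP-complete one.

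Our second result explains how widespread the phenomenon is. Without constants, reasoning over an $\omega$-admissible domain depends only on its finite substructures. For finitely bounded classes of substructures, we prove that they guarantee decidability with feature assertions, given a solver, exactly when their Fraïssé limit is monadically stable (Theorems 2 and 3). Such limits are definable from unary predicates and nested equivalence relations. In particular, whenever a finitely bounded $\omega$-admissible domain has an order with arbitrarily long chains, there is a domain with the same finite substructures and a solver in NP over which feature assertions cause undecidability.

Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

*Concrete domains.* A *concrete domain* is a structure $\mathfrak D$ over a finite, non-empty relational signature $\tau$. A *constraint system* is a set of $\tau$-atoms over variables, and $\mathrm{CSP}(\mathfrak D)$ is the satisfiability problem for finite systems. A system is *complete* if, for each arity of $\tau$, it contains exactly one atom for each tuple of its variables of that length. The domain is *$\omega$-admissible* if its CSP is decidable and it has the following properties.

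- **JEPD.** For each arity $k$ of $\tau$, the $k$-ary predicates partition $D^k$.
- **JD.** Equality is defined by a quantifier-free, equality-free formula $\phi_=(x,y)$.
- **AP.** The union of two finite, complete, satisfiable systems that agree on their shared variables is satisfiable. (As in [20], this is required of complete systems only.)
- **Compactness.** A countable system is satisfiable if all its finite subsystems are.

By JEPD and JD, every quantifier-free formula with equality is effectively equivalent to a disjunction of conjunctions of $\tau$-atoms.

A domain *with constants* comes with a finite name for each element, and is thus countable. We write $\mathrm{CSP}^c(\mathfrak D)$ for the CSP in which names may be used besides variables. An $\omega$-admissible domain with $\mathrm{CSP}^c(\mathfrak D)$ in ExpTime is *ExpTime-$\omega$-admissible with constants* in the sense of [2].

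*Description logics.* Features are interpreted as partial functions into $D$. A *feature path* is a feature $f$, or $rf$ for a role name $r$. The DL $\mathcal{ALC}(\mathfrak D)$ extends $\mathcal{ALC}$ by *CD-restrictions* $\exists p_1,\dots,p_k.P$, which state that some tuple of values reached by the paths $p_i$ belongs to $P$. The universal variant $\forall p_1,\dots,p_k.P$ is expressible by JEPD.

The DL $\mathcal{ALCOSCC}(\mathfrak D)$ [2] adds nominals $\{a\}$ and *$\mathsf{succ}$-restrictions*. The latter are Presburger constraints on the cardinalities of sets of role successors. These sets are Boolean combinations of role names, concepts and *feature roles*, which are atoms over the features of the current individual and of the successor. Interpretations are finitely branching; our lower bounds hold with or without this requirement.

An ontology consists of a TBox of concept inclusions (CIs) and an ABox of concept, role and feature assertions. A feature assertion $f(a,c)$ requires $f^{\mathcal I}(a^{\mathcal I})=c$.

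*Model theory.* We refer to [21] for standard notions. The *age* of a structure is the class of finite structures that embed into it. An age is *finitely bounded* if there is a number $\kappa$ such that a finite structure belongs to it whenever all its substructures with at most $\kappa$ elements do. A structure is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. It is *monadically stable* if all its expansions by unary predicates are stable.

**Fact 1 ([4]).** *A domain satisfying JEPD and JD satisfies AP iff its age has the amalgamation property. Every countable $\omega$-categorical domain satisfies Compactness.*

The age of an $\omega$-admissible domain thus has a *Fraïssé limit* $\mathfrak H$. This is the unique countable homogeneous structure with that age. It is $\omega$-categorical, has quantifier elimination, and embeds every countable structure with the same age.

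**Definition 1.** Two $\omega$-admissible domains are *twins* if they have the same age.

By Compactness, twins satisfy the same countable constraint systems. The values of a countable model can therefore be transferred from one twin to the other, so the same ontologies without feature assertions are consistent over both. With constants, the choice of twin matters even for a standard example.

**Example 1.** RCC8 has a homogeneous representation [6], but its representation by regions of the plane is not homogeneous. Let
$$c_1=[0,3]\times[0,3],\quad c_2=[2,5]\times[0,3],\quad c_3=[1,4]\times[1,2],\quad c_3'=[1,4]\times[1,4].$$
In both $(c_1,c_2,c_3)$ and $(c_1,c_2,c_3')$, any two regions partially overlap. Some region inside $c_3'$ is disconnected from $c_1$ and $c_2$. No region inside $c_3$ is, because $c_3\subseteq c_1\cup c_2$. Hence these constants cannot be replaced by their mutual relations, and [2, Theorem 3] does not apply to planar RCC8 with polygon constants. This effect of constants is the one studied in [18].

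## 3 Constraint Programs as TBoxes

All our reductions use the following intermediate notation.

**Definition 2.** A *program* has finitely many states of a common arity $k$ and finitely many rules
$$q(\bar x)\ \to\ \exists\bar y.\ \psi(\bar x,\bar y)\wedge q_1(\bar z_1)\wedge\dots\wedge q_m(\bar z_m).$$
Here $\bar x=(x_1,\dots,x_k)$, the formula $\psi$ is quantifier-free, and the $\bar z_l$ consist of variables from $\bar x\bar y$. A *configuration* is an expression $q(\bar c)$ with $\bar c\in D^k$. A set $X$ of configurations is *self-supporting* if each member satisfies the right-hand side of some rule for its state when the states are interpreted by $X$. A configuration is *live* if it belongs to a self-supporting set.

We also allow $\psi$ to be existential and to mention constants. The quantifiers can be absorbed into $\bar y$, and the constants can be turned into additional arguments that every rule passes on unchanged.

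**Lemma 1.** *Let $\mathfrak D$ be a domain with constants that satisfies JEPD and JD. From a program one can compute an $\mathcal{ALC}(\mathfrak D)$ TBox $\mathcal T$ such that $q(\bar c)$ is live iff $\mathcal T$ is consistent with the ABox $\{A_q(a),f_{x_1}(a,c_1),\dots,f_{x_k}(a,c_k)\}$.*

*Proof.* Use a concept name $A_q$ for each state and a feature $f_z$ for each variable. By JEPD, the disjunction of the concepts $\exists f,\dots,f.P$ over all $P$ of one arity says that $f$ is defined. Let $\mathsf{Def}$ say that all $f_z$ are defined.

Obtain $C_\psi$ from $\psi$ by eliminating equality and replacing each atom $P(z_1,\dots,z_n)$ by $\exists f_{z_1},\dots,f_{z_n}.P$. On instances of $\mathsf{Def}$, this concept expresses $\psi$.

As in [2], obtain $\mathsf{Eq}(rf,g)$ from a positive disjunctive normal form of $\phi_=(x,y)$ by turning each atom into a universal CD-restriction, with $rf$ for $x$ and $g$ for $y$. Where $g$ is defined, this concept implies that every value of $rf$ equals that of $g$. The converse holds if $rf$ has exactly one value.

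For each state $q$, the TBox contains
$$A_q\sqsubseteq\mathsf{Def}\sqcap\bigsqcup_{\text{rules for }q}\Big(C_\psi\sqcap\mathop{\Large\sqcap}_{l\le m}\big(\exists r_l.A_{q_l}\sqcap\mathop{\Large\sqcap}_{i\le k}\mathsf{Eq}(r_lf_{x_i},f_{z_{l,i}})\big)\Big).$$
In any model, the configurations carried by instances of the $A_q$ form a self-supporting set. Conversely, a self-supporting set unfolds into a tree model in which each individual has one $r_l$-successor for each atom $q_l(\bar z_l)$ of its chosen rule. Unused features receive arbitrary values. ∎

## 4 Reasoning with Convex Polygons

A *polygon* is the convex hull of a finite, non-empty subset of $\mathbb Q^2$. It is named by a list of such points in binary. Let $\mathfrak P$ be the domain of all polygons with the predicates $\subset$, $=$, $\supset$ and $\parallel$ (incomparability).

**Lemma 2.** *Every countable partial order embeds into $\mathfrak P$.*

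*Proof.* Mapping each element to its principal down-set embeds the order into the non-zero part of a countable Boolean algebra. That algebra embeds into the countable atomless Boolean algebra, which consists of the finite unions of rational intervals $[l,r)\subseteq[0,1)$. Taking closures, we obtain an embedding into the non-empty finite unions of closed rational intervals.

For such a union $U$, let
$$K(U):=\operatorname{conv}\{(\tfrac{l+r}2,\ lr)\mid l\le r,\ [l,r]\subseteq U\}.$$
The map $(l,r)\mapsto(\frac{l+r}2,lr)$ is symmetric and affine in each argument. Thus $K(U)$ is spanned by the points for which $l$ and $r$ are endpoints of one component of $U$, and it is a polygon.

Clearly $U\subseteq V$ implies $K(U)\subseteq K(V)$. If $t\in U\setminus V$, then the affine function $y-2tx+t^2$ vanishes at $(t,t^2)\in K(U)$. At every generator of $K(V)$ it has the value $(l-t)(r-t)>0$. Hence $K(U)\not\subseteq K(V)$. ∎

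**Lemma 3.** *$\mathrm{CSP}^c(\mathfrak P)$ is in PSpace.*

The proof is in the appendix. JEPD and JD are immediate. By Lemma 2, the age of $\mathfrak P$ consists of all finite partial orders, and this class has amalgamation. A countable system whose finite parts are satisfiable has a solution in a countable partial order by first-order compactness, and hence in $\mathfrak P$. Thus $\mathfrak P$ is ExpTime-$\omega$-admissible with constants.

We next show that constants make strict linear inequalities available. That convex regions can encode algebra is known for topological relations [12]; here only inclusion may be used. Represent a rational $v\in[0,1]$ by the segment
$$\sigma(v):=[-2,v]\times\{0\}.$$
These are exactly the polygons $x$ with $\sigma(0)\subseteq x\subseteq\sigma(1)$, and inclusion between them is the order of the numbers.

**Lemma 4.** *For all rationals $\lambda>0$ and $\nu\ge-1$ there is an existential formula $\Phi(x,x')$ with constants such that, for all rationals $v,v'\in[0,1]$,*
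$$\mathfrak P\models\Phi(\sigma(v),\sigma(v'))\quad\text{iff}\quad v'>\lambda v+\nu.$$

*Proof.* We compose three central projections. For $0\le t<2$, define the following points.

| $i$ | $P_i(t)$ | anchor $Z_i$ | centre $O_i$ |
|---|---|---|---|
| 0 | $(t,\ 0)$ | $(-2,\ 0)$ | |
| 1 | $(-1,\ \frac{t+1}{t+2})$ | $(-1,\ 0)$ | $(-2,\ 1)$ |
| 2 | $(-1-4\lambda+2\lambda t,\ \frac34)$ | $(-1-8\lambda,\ \frac34)$ | $(-1-8\lambda,\ 1)$ |
| 3 | $(\lambda t+\nu,\ 0)$ | $(-2,\ 0)$ | $(1+4\lambda+2\nu,\ -\frac34)$ |

As $t$ grows, $P_i(t)$ moves away from $Z_i$ along a ray $\rho_i$ that starts at $Z_i$. For $i=1,2,3$ we have
$$P_i(t)=O_i+s_i\,(P_{i-1}(t)-O_i),\qquad s_1=\tfrac1{t+2},\quad s_2=\tfrac{t+2}4,\quad s_3=\tfrac12.$$
So $P_i(t)$ lies on the segment $[O_i,P_{i-1}(t)]$. Moreover, $Z_{i-1}$ and $Z_i$ lie strictly on the same side of the line through this segment. For $i=1,2$ each lies vertically below a point of the segment, and for $i=3$ each lies horizontally to the left of one.

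Let
$$\mathsf{Step}_i(x,y):=\exists h.\ x\subseteq h\wedge[O_i,Z_i]\subseteq h\wedge y\not\subseteq h,$$
and let $y=[Z_i,P]$ for a rational point $P\in\rho_i$. We make two observations.

(a) *If $P_{i-1}(t)\in x$ and $\mathsf{Step}_i(x,y)$ holds, then $P$ lies strictly beyond $P_i(t)$.* Indeed, by convexity $h$ contains $P_i(t)$, and therefore all of $[Z_i,P_i(t)]$.

(b) *If $x=[Z_{i-1},P_{i-1}(t)]$ with $t$ rational and $P$ lies strictly beyond $P_i(t)$, then $\mathsf{Step}_i(x,y)$ holds.* Take for $h$ the convex hull of $x$ and $[O_i,Z_i]$. It lies in the closed half-plane of the anchors, and $P$ does not.

Now let $\Phi(x,x')$ state that there are $x_1,x_2$ with
$$\{Z_1\}\subseteq x_1\subseteq[Z_1,(-1,1)],\qquad\{Z_2\}\subseteq x_2\subseteq[Z_2,(-1,\tfrac34)],$$
$$\mathsf{Step}_1(x,x_1)\wedge\mathsf{Step}_2(x_1,x_2)\wedge\mathsf{Step}_3(x_2,x').$$
If $\Phi(\sigma(v),\sigma(v'))$ holds, three applications of (a) with $t=v$ give $v'>\lambda v+\nu$. Conversely, if $v'>\lambda v+\nu$, choose rationals $v<t_1<t_2<2$ with $\lambda t_2+\nu<v'$. Put $x_i=[Z_i,P_i(t_i)]$ and apply (b). ∎

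Lemma 4 provides neither equations nor upper bounds on $v'$. We therefore combine the encoding of counters by negative powers of two, familiar from hybrid automata [14], with two estimates per counter that err in opposite directions.

**Theorem 1.** *The domain $\mathfrak P$ is ExpTime-$\omega$-admissible with constants. Consistency with feature assertions is $\Sigma^1_1$-complete in both $\mathcal{ALC}(\mathfrak P)$ and $\mathcal{ALCOSCC}(\mathfrak P)$. Hardness holds for a fixed ABox with one individual name.*

*Proof.* The first claim was shown above. A consistent ontology has a countable model, and being a model is an arithmetical property of a countable interpretation. This gives membership in $\Sigma^1_1$.

For hardness, consider nondeterministic two-counter machines. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. It is $\Sigma^1_1$-hard to decide whether some run from $(q_0,0,0)$ visits $q_0$ infinitely often [1].

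We build a program with the states of the machine and arguments $u_1,w_1,u_2,w_2,z$. All arguments are constrained to lie between $\sigma(0)$ and $\sigma(1)$, and we treat them as numbers. A transition from $q$ to $q'$ yields a rule that passes primed values to $q'$, subject to the following conditions.

| operation on counter $j$ | condition |
|---|---|
| increment | $u_j'>u_j/2$ and $w_j'>(1+w_j)/2$ |
| decrement | $u_j<1/2$, $\ u_j'>2u_j$ and $w_j'>2w_j-1$ |
| zero test | $w_j<3/4$, $\ u_j'=u_j$ and $w_j'=w_j$ |

The arguments of the other counter are unchanged. In addition, we require $z'>0$, and $z'>2z$ if $q'\ne q_0$. By Lemma 4, all conditions are expressible with a fixed finite set of constants. The initial configuration has state $q_0$, all $u_j,w_j$ equal to $\frac12$, and $z=0$.

Suppose that it is live, and follow an infinite sequence of rule applications. We claim that the transitions form a run and that, when counter $j$ has the value $n$,
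$$u_j\ \ge\ 2^{-n-1}\ \ge\ 1-w_j.$$
This holds initially. Given the claim, $u_j<\frac12$ implies $n\ge1$, and $w_j<\frac34$ implies $n=0$. So the next transition is enabled, and its updates preserve both inequalities. After the first step, $z$ lies in $(0,1]$ and cannot double forever. Hence $q_0$ recurs.

Conversely, take a run in which $q_0$ recurs. If counter $j$ has the value $n$ and has been changed $m$ times, put
$$\theta:=2-2^{-m},\qquad u_j:=\theta\,2^{-n-1},\qquad w_j:=1-2^{-n-1}/\theta.$$
The strict inequalities of the updates hold because $\theta$ increases with $m$. The tests $u_j<\frac12$ for $n\ge1$ and $w_j<\frac34$ for $n=0$ hold because $\theta<2$. After the first step, put $z:=3^{-d}$, where $d\ge1$ is the number of steps until the next visit to $q_0$. These configurations form a self-supporting set.

The claim follows by Lemma 1, since the initial configuration and the constants do not depend on the machine. ∎

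Without feature assertions, both logics are ExpTime-complete by [2, Theorem 2].

## 5 Deciding Consistency over Monadically Stable Domains

We now ask for which ages a solver for $\mathrm{CSP}^c$ is enough. The positive answer rests on the following classification.

**Fact 2 ([17]; [7, Theorem 1.2]).** *Every countable $\omega$-categorical monadically stable structure is obtained, up to isomorphism, from the one-element structure by repeatedly taking*

- *finite disjoint unions, with a unary predicate for each summand,*
- *infinitely many copies, with an equivalence relation whose classes are the copies, and*
- *first-order reducts.*

Call a structure *nested* if it has only finitely many unary predicates and a finite chain ${\sim_1}\subseteq\dots\subseteq{\sim_d}$ of equivalence relations. By induction, each structure in Fact 2 is a first-order reduct of a nested one. For unions, pad the chains to equal length and unite them level by level. For copies, add a new coarsest relation. In both cases, the defining formulas are relativized to the summand or copy.

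**Lemma 5.** *For each nested structure there is a computable function $\beta$ with the following property. The $n$-tuples can be partitioned into at most $\beta(n)$ classes such that every first-order formula using only the variables $x_1,\dots,x_n$, free or bound, defines a union of classes.*

This is a routine pebble game argument, given in the appendix. It lets us bound the number of rounds of a type elimination that works on actual values.

**Theorem 2.** *Let $\mathfrak D$ be an $\omega$-admissible domain with constants whose age has a monadically stable Fraïssé limit. If $\mathrm{CSP}^c(\mathfrak D)$ is decidable, then so is consistency in $\mathcal{ALCOSCC}(\mathfrak D)$ with feature assertions.*

*Proof.* Embed $\mathfrak D$ into the Fraïssé limit, present the limit as a reduct of a nested structure $\mathfrak N$, and add a unary predicate for $D$ to $\mathfrak N$. A formula over $\mathfrak D$ then translates into a formula over $\mathfrak N$ with a fixed number of additional variables.

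Express concept and role assertions by nominals. We may assume that there is at least one individual name and that all nominals occur in the TBox $\mathcal T$. We use the role names of $\mathcal T$ and one extra name that stands for all others. A *type* is a set of subconcepts of $\mathcal T$ that respects the Boolean connectives and the CIs. A *node* is a pair $(t,v)$ of a type and a partial map from the features of the ontology to $D$.

A *fan* for $(t,v)$ is a finite list of nodes $(t_i,v_i)$, each with a non-empty set $R_i$ of role names and a multiplicity $\mu_i\ge1$, such that:

- each nominal belongs to at most one $t_i$, and in that case $\mu_i=1$;
- $t$ contains exactly those CD- and $\mathsf{succ}$-restrictions of $\mathcal T$ that hold at an individual with values $v$ whose successors are, for each $i$, $\mu_i$ individuals with roles $R_i$, concepts $t_i$ and values $v_i$.

In a model, each individual has a fan that consists of nodes of its successors and has length at most a number $\ell$ computable from $\mathcal T$. To see this, group the successors by their roles, their types and the feature roles of $\mathcal T$ that they satisfy. Keep one member of each group, as well as witnesses for all satisfied CD-restrictions. Then distribute the size of each group over its kept members. This preserves all relevant cardinalities and creates no new values.

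A *naming* is a set $N$ of nodes such that each member contains a nominal and each nominal belongs to exactly one member. Let $X_0(N)$ consist of $N$ and all nodes without nominals. Let $X_{h+1}(N)$ consist of the nodes in $X_0(N)$ that have a fan of length at most $\ell$ over $X_h(N)$. These sets decrease with $h$.

The *shape* of a pair $(N,(t,v))$ records the types and which features are defined. For each shape $s$ and each $h$, we can compute an existential formula $\chi_{s,h}$ over $\mathfrak D$ that holds of the values of such a pair iff $(t,v)\in X_h(N)$. Indeed, the existence of suitable multiplicities for a list depends only on its roles, its types, the defined features and the atoms satisfied by the values. Given these data, it is decidable by Presburger arithmetic. So $\chi_{s,h+1}$ quantifies over the values of at most $\ell$ nodes, checks a quantifier-free condition, and applies formulas $\chi_{s',h}$ to these nodes.

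By reusing variables, all $\chi_{s,h}$ can be written over $\mathfrak N$ with a computable number $n$ of variables that is independent of $h$. By Lemma 5, each round that changes some $X_h(N)$ removes one of at most $\beta(n)$ classes for some shape. Let $h^*$ be $\beta(n)$ times the number of shapes. Then $X_{h^*}(N)=X_{h^*+1}(N)$ for all $N$.

We claim that the ontology is consistent iff some naming $N$ agrees with the feature assertions and satisfies $N\subseteq X_{h^*}(N)$. Given a model, let $N$ consist of the nodes of its named individuals. By induction on $h$, all nodes realized in the model belong to $X_h(N)$.

Conversely, start with one individual for each node in $N$ and repeatedly attach fans over $X_{h^*}(N)$. Create $\mu_i$ fresh individuals for a node without nominals, and use the existing individual for a node in $N$. The result is finitely branching. By induction on concepts, each individual satisfies exactly the subconcepts in its type, so we obtain a model.

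The condition in the claim is a computable existential sentence with constants. By JEPD and JD, it is a finite disjunction of instances of $\mathrm{CSP}^c(\mathfrak D)$. ∎

## 6 Undecidable Twins

Throughout this section, $\mathfrak D$ is $\omega$-admissible, its age $\mathcal K$ is finitely bounded, and the Fraïssé limit $\mathfrak H$ is not monadically stable. We take the bound $\kappa$ to be at least the maximal arity of $\tau$.

Our twin of $\mathfrak D$ will have two parts. One realizes all satisfiable countable constraint systems and so ensures $\omega$-admissibility. The other contains, for each Turing machine, a block that is finite iff the machine halts. We must join these parts effectively, and we must keep a program that starts in a finite block from escaping into the first part.

### 6.1 Building Twins from Arrays

Fix finite sets $F_1,F_2$ of *sorts*. For $L\subseteq\mathbb Q$, let $G(L)$ consist of the formal elements $s\langle i\rangle$ with $s\in F_1$ and $i\in L$, and $s\langle i,j\rangle$ with $s\in F_2$ and $i<j$ in $L$.

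**Definition 3.** An *array over* a set $A$ is a $\tau$-structure on $A\uplus G(\mathbb Q)$ whose age is contained in $\mathcal K$ and in which the truth of an atom does not change when its indices are moved by an order-preserving injection.

An atom involves at most $2\kappa$ indices. Hence an array is determined by its restriction to $A\uplus G(J)$ for any set $J$ of size $2\kappa$. We use the following form of the standard extraction of indiscernibles.

> **(R)** For every $m$ there is an $n$ such that each $\mathfrak B\in\mathcal K$ on a set $A\uplus G(\{1,\dots,n\})$ with $|A|\le m$ agrees with an array over $A$ on $A\uplus G(J)$, for some $J\subseteq\{1,\dots,n\}$ of size $2\kappa$.

Indeed, Ramsey's theorem gives a set $J$ on which atoms depend only on the order of the indices. This defines a structure on $A\uplus G(\mathbb Q)$. Any $\kappa$ of its elements induce a copy of a substructure of $\mathfrak B$, so its age is contained in $\mathcal K$.

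An *index structure* is a triple $(L,<,S)$ with $L\subseteq\mathbb Q$ and $S$ a set of increasing pairs from $L$. It is *tame* if its elements have names such that:

- validity of names and the relations $=$, $<$ and $S$ are decidable in polynomial time;
- any $m$ elements have an isomorphic copy over a given finite set $C\subseteq L$ whose names have length polynomial in $m$ and the total length of the names of $C$.

**Lemma 6.** *Every array $\mathfrak G$ over a finite set $E$ extends to an array over a countable set $A\supseteq E$ with the following property. For every tame $(L,<,S)$, the substructure $\mathfrak D'$ on*
$$A\ \cup\ \{s\langle i\rangle\mid s\in F_1,\ i\in L\}\ \cup\ \{s\langle i,j\rangle\mid s\in F_2,\ (i,j)\in S\}$$
*is a twin of $\mathfrak D$, and its elements can be named so that $\mathrm{CSP}^c(\mathfrak D')$ is in NP.*

*Proof.* Let $\mathcal C$ be the class of arrays over finite sets $B\supseteq E$ that extend $\mathfrak G$. We view such an array as a structure on $B$ over a finite signature. This signature has constants for $E$, the predicates of $\tau$, and one predicate for each way of filling some argument places of a $\tau$-predicate with elements of $G(\{1,\dots,2\kappa\})$. The class $\mathcal C$ is closed under substructures. Since $\mathcal K$ is finitely bounded, membership in $\mathcal C$ is decidable in polynomial time.

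To amalgamate $B_1,B_2\in\mathcal C$ over $B_0$, write $G_n=G(\{1,\dots,n\})$ for a large $n$. Amalgamate $B_1\uplus G_n$ and $B_2\uplus G_n$ over $B_0\uplus G_n$ in $\mathcal K$. Applying (R) gives an array over the union of the images of $B_1$ and $B_2$ that extends both given arrays. The case $B_0=E$ gives joint embedding. So $\mathcal C$ has a Fraïssé limit $\mathfrak A$, which is an array over a countable set $A$.

Every $B\in\mathcal K$ embeds into the $\tau$-structure on $A$. To see this, jointly embed $B$ and $E\uplus G_n$ into a member of $\mathcal K$. Discard the at most $2|B|$ indices of elements hit by $B$, and apply (R) to $E\cup B$.

Thus the $\tau$-structure on $A$ has age $\mathcal K$, and so does $\mathfrak D'$. JEPD and JD depend only on the age, and so does AP by Fact 1. The $\tau$-structure on $A$ is a reduct of the $\omega$-categorical structure $\mathfrak A$, so it satisfies Compactness by Fact 1. Since $\mathfrak D'$ contains it and has the same age, $\mathfrak D'$ satisfies Compactness too.

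Fraïssé's construction of $\mathfrak A$ is effective, because amalgams can be found by exhaustive search. Let an algorithm output the elements one by one, each with its relations to the earlier ones. Name each element by the time at which it is output, written in unary. Then names can be recognized, and the structure induced on named elements can be computed, in polynomial time. The other elements of $\mathfrak D'$ are named by their sorts and indices.

To solve an instance of $\mathrm{CSP}^c(\mathfrak D')$, guess which variables take values outside $A$, and guess names for these values. By tameness, names of polynomial length suffice. Next, guess a member of $\mathcal C$ that extends the substructure of $\mathfrak A$ generated by the constants from $A$ and contains values for the remaining variables. These guesses determine the truth of all constraints. They can be realized in $\mathfrak D'$ because $\mathfrak A$ is homogeneous with age $\mathcal C$. ∎

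Fix a standard enumeration $M_0,M_1,\dots$ of Turing machines, padded so that all odd-numbered machines diverge. Let $t(e)\in\mathbb N\cup\{\infty\}$ be the running time of $M_e$ on the empty input. With $e,h,k$ ranging over $\mathbb N$, put
$$L_{\rm dense}:=\{2e+k2^{-h}\mid h\le t(e),\ k\le2^h\},\qquad L_{\rm path}:=\{2e+1-2^{-h}\mid h\le t(e)\}.$$
*Block $e$* consists of the indices in $[2e,2e+1]$. It is finite iff $M_e$ halts. For $L_{\rm dense}$, let $S=\emptyset$. For $L_{\rm path}$, let $S$ consist of the pairs of consecutive indices within a block.

**Lemma 7.** *Both index structures are tame.*

The proof is in the appendix.

### 6.2 The Unstable Case

Here $F_2=\emptyset$. For a tuple $\gamma$ of sorts, $\gamma\langle i\rangle$ denotes the corresponding tuple of elements with index $i$.

An *order witness* consists of an array over a finite set $E$, a quantifier-free formula $\varphi(\bar x,\bar y)$ with parameters in $E$, and tuples of sorts $\alpha,\beta$ such that $\varphi(\alpha\langle i\rangle,\beta\langle j\rangle)$ is true for $i<j$ and false for $i>j$. Its *size* is $|\bar x|+|\bar y|$.

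If $\mathfrak H$ is unstable, an order witness exists. By quantifier elimination, some quantifier-free formula has the order property along an indiscernible sequence indexed by $\mathbb Q$. Put the constant coordinates of this sequence into $E$, and take its other coordinates, without repetitions, as sorts. By indiscernibility, the resulting elements are distinct.

Fix an order witness of minimal size $m$, and let $\mathfrak D'$ be obtained from its array and $L_{\rm dense}$ by Lemma 6. The next lemma prevents escape. It uses the familiar device of locating an adjacent transposition that changes a truth value.

**Lemma 8.** *Let $\bar x$ be a tuple in $\mathfrak D'$ with no entry of index $j$ or $j'$. If $\varphi(\bar x,\gamma\langle j\rangle)$ and $\varphi(\bar x,\gamma\langle j'\rangle)$ have different truth values, then $\bar x=\delta\langle i\rangle$ for a tuple of sorts $\delta$ and an index $i$ strictly between $j$ and $j'$. The same holds with the two arguments of $\varphi$ exchanged.*

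*Proof.* Work in the full array over $A$. The indices of $\bar x$ cut $\mathbb Q$ into open intervals. On each of them, the truth value of $\varphi(\bar x,\gamma\langle z\rangle)$ does not depend on $z$. Hence it differs on two adjacent intervals, separated by an index $i$ of $\bar x$ that lies strictly between $j$ and $j'$.

Let $U$ be the union of these two intervals and $\{i\}$. Let $E'$ consist of $E$ and all entries of $\bar x$ that do not have index $i$, including those in $A$. Since $U\cong\mathbb Q$, the structure on $E'\uplus G(U)$ is an array over $E'$. Substitute those entries into $\varphi$ as parameters, and negate the formula if necessary. This gives an order witness. By minimality of $m$, no entry was substituted. The other case is symmetric. ∎

**Lemma 9.** *If $\mathfrak H$ is unstable, there are a program over $\mathfrak D'$ and configurations $\mathfrak c_e$, computable from $e$, such that $\mathfrak c_e$ is live iff $M_e$ diverges.*

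*Proof.* Let $W:=4|F_1|+|F_1|^m+1$. The program has one state $q(\bar x,\bar y,\bar x',\bar y')$ and one rule. The rule asks for tuples $\bar x_l,\bar y_l$, where $1\le l\le W$, such that:

1. for $k<l$, the tuples $\bar x_k\bar y_k$ and $\bar x_l\bar y_l$ share no value;
2. for all $l$, we have $\varphi(\bar x,\bar y_l)\wedge\neg\varphi(\bar x',\bar y_l)\wedge\neg\varphi(\bar x_l,\bar y)\wedge\varphi(\bar x_l,\bar y')$;
3. for $k<l$, we have $q(\bar x_k,\bar y_k,\bar x_l,\bar y_l)$.

Let $\mathfrak c_e:=q(\alpha\langle2e\rangle,\beta\langle2e\rangle,\alpha\langle2e+1\rangle,\beta\langle2e+1\rangle)$. If $M_e$ diverges, block $e$ is dense. Then the configurations $q(\alpha\langle i\rangle,\beta\langle i\rangle,\alpha\langle j\rangle,\beta\langle j\rangle)$ with $i<j$ in this block form a self-supporting set.

Suppose that $M_e$ halts. Call a configuration *regular* if it has the form $q(\delta\langle i\rangle,\gamma\langle j\rangle,\delta\langle i'\rangle,\gamma\langle j'\rangle)$ with all four indices in block $e$. Its *width* is $\max(|i-i'|,|j-j'|)$. There are finitely many regular configurations, and $\mathfrak c_e$ is one of them.

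Assume that some regular configuration is live, and apply the rule to a live one of least width. At most $4|F_1|$ elements have one of the indices $i,i',j,j'$. By (1), these occur in $\bar x_l\bar y_l$ for at most $4|F_1|$ values of $l$. For every other $l$, condition (2) and Lemma 8 give
$$\bar x_l=\delta_l\langle i_l\rangle,\qquad\bar y_l=\gamma_l\langle j_l\rangle,$$
with $i_l$ strictly between $j$ and $j'$, and $j_l$ strictly between $i$ and $i'$.

By the choice of $W$, two such values $k<l$ have $(\delta_k,\gamma_k)=(\delta_l,\gamma_l)$. Then (3) yields a live regular configuration of smaller width, a contradiction. ∎

### 6.3 The Stable Case

Now let $\mathfrak H$ be stable. We work in a saturated elementary extension and write $\perp_E$ for forking independence over $E$. Besides its basic properties [21], we need the following results.

**Fact 3.**

(a) *If a theory is stable but not monadically stable, there are a model $M$, finite tuples $\bar a\perp_M\bar c$ and an element $b$ with $\bar ab\not\perp_M\bar c$ and $\bar a\not\perp_Mb\bar c$* ([5]; see [9, Theorem 1.1 and Definition 3.1]).

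(b) *A stable homogeneous structure over a finite relational signature is $\omega$-stable, and hence 1-based* [11]. *It therefore has trivial dependence: $X\not\perp_BYZ$ implies $X\not\perp_BY$ or $X\not\perp_BZ$* [15, Fact 2.7(i)].

**Lemma 10.** *If $\mathfrak H$ is stable, there are a twin $\mathfrak D'$ as in Lemma 6, a program over $\mathfrak D'$ and configurations $\mathfrak c_e$, computable from $e$, such that $\mathfrak c_e$ is live iff $M_e$ diverges.*

*Proof.* Applying triviality to Fact 3(a) gives entries $a$ of $\bar a$ and $c$ of $\bar c$ that both depend on $b$ over $M$. By $\omega$-stability, choose a finite $E\subseteq M$ with $abc\perp_EM$. Independence among $a,b,c$ is then the same over $E$ as over $M$, so
$$a\not\perp_Eb,\qquad b\not\perp_Ec,\qquad a\perp_Ec.$$

*The array.* Choose a family $(a_i,c_j)_{i,j\in\mathbb N}$ of elements that is independent over $E$, where each $a_i$ has the strong type of $a$ over $E$ and each $c_j$ that of $c$. By stationarity, $a_ic_j$ has the type of $ac$ over $E$. One after another, choose elements $b_{ij}$ such that $a_ib_{ij}c_j$ has the type of $abc$ over $E$. Choose $b_{ij}$ independent over $Ea_ic_j$ from everything chosen before.

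Say that $a_i$ and $b_{ij}$ lie in row $i$, and that $c_j$ and $b_{ij}$ lie in column $j$. Then:

> $(*)$ Two finite sets of these elements that share no row and no column are independent over $E$.

To verify this, start with the $a_i$ and $c_j$ of the rows and columns on each side. Add the $b_{ij}$ in the order in which they were chosen. By transitivity, each addition preserves independence.

All chosen elements are distinct and lie outside $E$. Indeed, the $a_i$ and $c_j$ are independent and non-algebraic over $E$, and among them $b_{ij}$ depends exactly on $a_i$ and $c_j$. Put
$$a\langle i\rangle:=a_i,\qquad b\langle i\rangle:=b_{ii},\qquad c\langle i\rangle:=c_i,\qquad d\langle i,j\rangle:=b_{ji}\quad(i<j).$$
By the infinite Ramsey theorem, on some infinite set of indices the atoms over $E$ depend only on the order of the indices. This determines an array $\mathfrak G$ over $E$. By quantifier elimination, it inherits $(*)$ and the dependencies just described.

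*The graph.* Write $x\frown y$ if $x\ne y$ and $x\not\perp_Ey$. By $\omega$-categoricity and quantifier elimination, this relation is defined by a quantifier-free formula with parameters in $E$. For $i<j$ we have
$$a\langle i\rangle\frown b\langle i\rangle\frown c\langle i\rangle\frown d\langle i,j\rangle\frown a\langle j\rangle.$$
Restrict the array to $L_{\rm path}$, keeping $d\langle i,j\rangle$ only for $(i,j)\in S$. By $(*)$, the only other possible edges between these elements are $b\langle i\rangle\frown d\langle i,j\rangle$ and $d\langle i,j\rangle\frown b\langle j\rangle$. Each kind is present for all $i<j$ or for none.

If the first kind is present, delete the sort $c$ from $\mathfrak G$. If the second is present, delete the sort $a$. Each block now induces a path, finite or one-way infinite, and there are no edges between blocks. Let $\mathfrak D'$ be obtained from this array and $L_{\rm path}$ by Lemma 6.

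*No escape.* Embed the full array over $A$ into the saturated model, fixing $E$. Let $x\in A$ and $g\in G(\mathbb Q)$. Take elements $g_1,g_2,\dots$ of the sort of $g$ with pairwise disjoint indices. They are independent over $E$ by $(*)$. By the definition of arrays, they all have the type of $g$ over $Ex$.

By $\omega$-stability, the type of $x$ over $Eg_1g_2\dots$ does not fork over $Eg_1\dots g_n$ for some $n$. Symmetry and transitivity give $x\perp_Eg_{n+1}$, and hence $x\perp_Eg$. Thus the path of each block is a connected component of $(D',\frown)$.

Finally, take the program with the single rule
$$q(x,y)\ \to\ \exists z.\ y\frown z\wedge z\ne x\wedge q(y,z),$$
and let $\mathfrak c_e:=q(b\langle2e\rangle,b\langle2e\rangle)$. This configuration is live iff an infinite walk without backtracking starts at $b\langle2e\rangle$. That is the case iff block $e$ is infinite. ∎

Lemmas 6, 7, 9 and 10, together with Lemma 1, give the following result.

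**Theorem 3.** *Let $\mathfrak D$ be an $\omega$-admissible domain whose age is finitely bounded and has a Fraïssé limit that is not monadically stable. Then there are a twin $\mathfrak D'$ with constants and an $\mathcal{ALC}(\mathfrak D')$ TBox $\mathcal T$ such that $\mathrm{CSP}^c(\mathfrak D')$ is in NP, but consistency of $\mathcal T$ with a given ABox is $\Pi^0_1$-hard. This holds for ABoxes with one individual name and a fixed number of assertions.*

Combining this with Theorem 2, we obtain the dichotomy.

**Corollary 1.** *For an $\omega$-admissible domain $\mathfrak D$ with finitely bounded age, the following are equivalent.*

1. *The Fraïssé limit of the age is monadically stable.*
2. *Consistency in $\mathcal{ALCOSCC}(\mathfrak D')$ with feature assertions is decidable for every twin $\mathfrak D'$ that is ExpTime-$\omega$-admissible with constants.*
3. *The same holds for $\mathcal{ALC}(\mathfrak D')$.*

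The rational order, Allen's interval algebra and RCC8 have finitely bounded ages [4, 6]. Each has a strict order with arbitrarily long chains among its predicates, so their limits are unstable. Theorem 3 therefore provides an undecidable twin for each of them.

## 7 Conclusion

Neither $\omega$-admissibility nor an efficient solver for constraints with constants, nor both together, make feature assertions safe. Convex polygons under inclusion satisfy both conditions and are highly undecidable. Among finitely bounded ages, the two conditions guarantee decidability exactly in the monadically stable case. The lower bounds also apply to the additional singleton predicates of [2], since $f(a,c)$ can be written as $(\exists f.{=_c})(a)$.

Several questions remain. Theorem 2 establishes decidability only, and we have not determined the exact complexity. We do not know whether finite boundedness can be removed from Theorem 3. Finally, our results leave open the complexity of planar RCC8 with polygon constants, which by Example 1 is not covered by the known upper bound.

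## A Auxiliary Results

*Proof of Lemma 3.* Write the instance as a conjunction of inclusions $u\subseteq v$ and non-inclusions $u\not\subseteq v$ between variables and constants. Let $\preceq$ be the reflexive-transitive closure of the inclusions.

Attach one unknown point to each variable. For each non-inclusion $u\not\subseteq v$, attach another unknown point $p_{uv}$ to $u$. For a constant $c$, let $c^*:=c$. For a variable $x$, let $x^*$ be the convex hull of all constants $c\preceq x$ and all points attached to terms $u\preceq x$. Consider the following conditions.

1. If $c\preceq c'$ are constants, then $c\subseteq c'$.
2. If $u\preceq c$ and $c$ is a constant, then all points attached to $u$ lie in $c$.
3. For each non-inclusion $u\not\subseteq v$, we have $p_{uv}\notin v^*$.

Given a solution, choose each attached point inside the value of its term, with $p_{uv}$ outside the value of $v$. Each $v^*$ is then contained in the value of $v$, so the conditions hold.

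Conversely, suppose that rational points satisfy the conditions. By (1) and (2), $u\preceq v$ implies $u^*\subseteq v^*$, and each point attached to $u$ lies in $u^*$. Together with (3), this shows that $x\mapsto x^*$ is a solution.

It suffices to find real points. Condition (2) confines each point to an intersection of rational polygons or to the whole plane, and rational points are dense in such a set. Condition (3) is open in the tuple of all points.

Finally, (3) can be expressed by the existence of a strictly separating line. The conditions thus form an existential sentence over the real field of polynomial size, which can be decided in PSpace [10]. ∎

*Proof of Lemma 5.* Let $\sim_0$ be equality and $\sim_{d+1}$ the full relation. The *colour* of a $\sim_0$-class is the set of unary predicates of its element. The colour of a $\sim_{i+1}$-class records how many $\sim_i$-subclasses of each colour it has, counted up to $n$.

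Call two tuples equivalent if their entries satisfy the same relations $\sim_i$ and corresponding entries lie in classes of the same colours. The number of equivalence classes of $n$-tuples has a computable bound.

Consider equivalent tuples of length less than $n$ and an element $x$ added to the first one. If $x$ equals an entry, answer with the corresponding entry. Otherwise, let $i\ge1$ be least such that the $\sim_i$-class of $x$ contains an entry, with $i=d+1$ for empty tuples.

The corresponding class on the other side has the same colour. Fewer than $n$ of its $\sim_{i-1}$-subclasses contain entries, and their colours match those on the first side. So it has a subclass without entries whose colour is that of the $\sim_{i-1}$-class of $x$. Descend in this subclass along the colours of the classes of $x$. The element reached extends the second tuple to an equivalent one.

By induction on formulas, equivalent $n$-tuples satisfy the same formulas with $n$ variables. ∎

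*Proof of Lemma 7.* Name an index by $e$ and $h$ in unary and, for $L_{\rm dense}$, by $k$ in binary. Validity is checked by simulating $M_e$ for $h$ steps. The relations are clearly decidable in polynomial time.

Let $N$ bound the total length of the names of $C$, and let $m$ further indices be given. Odd-numbered blocks contain every possible position. We can therefore move the occupied blocks with numbers above $N$, in order, to the first $m$ odd-numbered blocks above $N$. It remains to bound $h$ within each block.

In $L_{\rm path}$, keep all indices with $h\le N$. Starting from $h=N$, shorten each gap of length greater than two between occupied values of $h$ to length two. This preserves $<$ and $S$, and gives $h\le N+2m$.

In $L_{\rm dense}$, there is nothing to do if $t(e)\le N+m$. Otherwise, keep all multiples of $2^{-N}$. Between two consecutive ones, the block contains $2^m-1\ge m$ multiples of $2^{-N-m}$. Move the remaining indices to these, preserving their order. ∎
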